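\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm, mathtools}
\usepackage{enumitem}
\usepackage{microtype}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pw}[1]{^{\langle #1\rangle}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Exponential lower bounds for constant-coefficient Riesz transforms on the Hamming cube and on $\Z^n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

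\begin{document}
\maketitle

\begin{abstract}
The Riesz vectors of the Hamming cube and of $\Z^n$ have dimension-free $L^p$ bounds for $2\le p<\infty$. We show that for every $2<p<\infty$ these bounds are destroyed by an arbitrarily small constant perturbation of the coefficients. Let $r=2p/(p-2)$ and $0<\eps<1$. We construct a real symmetric matrix $A$ with $\|A-I\|\le\eps$ such that $L_A=\sum a_{ij}\partial_i^*\partial_j$ satisfies
\[
\big\|\nabla L_A^{-1/2}\big\|_{L^p\to L^p(\ell^2)}\ \ge\ c\exp(c_p\,\eps^{r}n).
\]
For $\eps\le\eps_p$ we prove an upper bound of the same form. The example also shows that the bilinear imbedding with two discrete gradients has a constant of exact order $n^{1/r}$.

For the sum of $n$ copies of a fixed real symmetric elliptic difference operator $L$ of finite range, acting in separate variables, we find the exact range of exponents. For $2\le p<\infty$ the Riesz estimate is dimension-free if and only if $p<p_*$, where $p_*$ is the supremum of the exponents for which $e^{-tL}$ is contractive. Above $p_*$ the norm grows exponentially, and $p_*=\infty$ only for graph Laplacians.
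\end{abstract}

\tableofcontents

\section{Introduction and main results}

Lust-Piquard \cite{LP98,LP04} discovered that the Riesz vectors of the Hamming cube and of $\Z^n$ are bounded on $L^p$, $2\le p<\infty$, independently of the dimension. An example of Lamberton, reported in \cite{LP98}, excludes $1<p<2$. Her noncommutative argument was extended by Junge--Mei--Parcet \cite{JMP18}. Recently Domelevo--Ivanisvili--Petermichl--Volberg \cite{DIPV26} gave a Bellman function proof and showed that the best constant has order $p$. D'Emilio \cite{DE26} then improved the constant by martingale methods. In all these works the operator under the square root generates a Markov semigroup.

On $\R^n$, a linear change of variables carries Stein's dimension-free estimate \cite{St83} over to $-\operatorname{div}A\nabla$ for every constant positive definite matrix $A$, with a constant depending only on $p$ and the ellipticity of $A$. One might expect the discrete estimate to tolerate at least a small perturbation of this kind, at least for $p$ near $2$. We show that it does not, and we determine how fast the norm can grow.

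The same example settles a point raised in \cite{DIPV26}. The bilinear imbedding proved there controls only the time derivative of the $L^q$ function, $q<2$, while its Euclidean model \cite{DV06} controls both gradients. We find the exact cost of the second discrete gradient, and with it the worst growth of mixed second order Riesz transforms. Diagonal second order transforms have sharp dimension-free bounds by Domelevo--Petermichl \cite{DP14}, who also treated a mixed transform on the planar lattice in \cite{DP26}. Growth with the dimension was found in \cite{STX26,TX26} for different operators, obtained by restricting Calder\'on--Zygmund kernels to $\Z^n$.

\subsection{Discrete Riesz vector with constant coefficients}

Let $\G=\Z/2\Z$ or $\G=\Z$, and give $\Omega=\G^n$ the counting measure. Functions take values in $\R$ or in a real Euclidean space, and $\|f\|_p$ is the $L^p$ norm of $|f|$. Put $T_hf(x)=f(x+h)$, $T_j=T_{e_j}$, and
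\[
\partial_j=T_j-I,\qquad
\nabla=(\partial_1,\partial_1^*,\dots,\partial_n,\partial_n^*),\qquad
\Delta=\sum_{j=1}^n\partial_j^*\partial_j .
\]
By an \emph{elliptic operator} we mean an operator
\[
L=\sum_{h\ne0}\nu(h)(I-T_h),
\]
with $\nu$ real, even and finitely supported, such that $\ip{Lf}{f}\ge c\ip{\Delta f}{f}$ for some $c>0$. It is a \emph{graph Laplacian} if $\nu\ge0$. A real symmetric positive definite matrix $A$ gives the elliptic operator
\[
L_A=\sum_{i,j=1}^n a_{ij}\,\partial_i^*\partial_j .
\]

On the cube, let $\cS$ be the space of functions of mean zero. On $\Z^n$, let $\cS$ consist of the functions whose Fourier transform is smooth and vanishes near the origin; it is dense in $L^p$ for $1<p<\infty$. Define
\[
K_p(L)=\sup_{0\ne f\in\cS}\frac{\|\nabla L^{-1/2}f\|_p}{\|f\|_p}.
\]
The main theorem of \cite{DIPV26} states that $K_p(\Delta)\le C(p-1)$ for $2\le p<\infty$. (On the cube our normalization differs from theirs by a factor $\sqrt2$.)

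Throughout, $q=p/(p-1)$, and for $p>2$ we set
\[
\frac1r=\frac12-\frac1p .
\]
We write $\|B\|$ for the operator norm of a matrix and $\|B\|_{S_r}$ for the $\ell^r$ norm of its singular values. All statements concern both the cube and $\Z^n$ unless one of them is specified.

\subsection{Main theorem and its sharpness}

\begin{theorem}[Exponential growth]\label{thm:main}
There is a universal $c>0$ with the following property. For every $2<p<\infty$, $0<\eps<1$ and $n\ge1$, there is a real symmetric $n\times n$ matrix $A$ with $\|A-I\|\le\eps$ and
\[
K_p(L_A)\ \ge\ c\exp\Big(\frac14\Big(\frac{\eps}{30}\Big)^{r}n\Big).
\]
\end{theorem}

On $\Z^n$ the same bound holds when the perturbation is written with centered differences; see Remark~\ref{rem:centered}.

\begin{theorem}[Sharpness of the dependence on $\eps$ and $n$]\label{thm:upper}
For $2<p<\infty$ there are $\eps_p\in(0,1)$ and $C_p$ such that every real symmetric $A$ with $\|A-I\|\le\eps_p$ satisfies
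\[
K_p(L_A)\le C_p\exp\big(C_p\|A-I\|_{S_r}^r\big)\le C_p\exp\big(C_p\|A-I\|^r\,n\big).
\]
\end{theorem}

Thus, for $\eps_n\le\eps_p$, the dimension-free estimate survives all perturbations of size $\eps_n$ if and only if $\eps_n=O(n^{1/p-1/2})$.

Put $R_j=\partial_j\Delta^{-1/2}$ and $R_B=\sum_{i,j}b_{ij}R_i^*R_j$. The Euclidean counterpart of $R_B$ has $L^p$ norm at most $C_p\|B\|$.

\begin{theorem}[Mixed transforms and the imbedding with two gradients]\label{thm:mixed}
Let $2<p<\infty$. The following statements hold with a universal $c>0$.
\begin{enumerate}[label=(\roman*)]
\item Every real symmetric $B$ satisfies $\|R_B\|_{p\to p}\le C_p\|B\|_{S_r}$. For every $n$ there is such a $B$ with $\|B\|\le1$ and $\|R_B\|_{p\to p}\ge c\,n^{1/r}$. Hence $S_r$ cannot be replaced by $S_s$ for any $s>r$.
\item Let $P_t=e^{-t\sqrt\Delta}$. The best constant $\Gamma$ in
\[
\int_0^\infty\sum_{x\in\Omega}|\nabla P_tf|\,|\nabla P_tg|\;t\,dt\le\Gamma\,\|f\|_p\|g\|_q
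\]
for scalar $f,g\in\cS$ satisfies $c\,n^{1/r}\le\Gamma\le C_p\,n^{1/r}$.
\end{enumerate}
\end{theorem}

\subsection{The exact range of exponents for a fixed operator}

Let $L$ be an elliptic operator on $\G^d$. Let $L^{(n)}$ be the operator on $(\G^d)^n$ obtained by adding $n$ copies of $L$, one in each factor. The setting of \cite{DIPV26} is $d=1$, $L=\Delta$. Define the \emph{critical exponent}
\[
p_*=p_*(L)=\sup\{p\in[2,\infty):\ \|e^{-tL}\|_{p\to p}\le1\text{ for all }t>0\}.
\]

\begin{theorem}[Exact range]\label{thm:range}
Let $L$ be an elliptic operator on $\G^d$ and let $2\le p<\infty$.
\begin{enumerate}[label=(\roman*)]
\item If $p<p_*$, then $\sup_nK_p(L^{(n)})<\infty$.
\item If $p=p_*$, then $K_p(L^{(n)})\to\infty$.
\item If $p>p_*$, then
\[
\liminf_{n\to\infty}K_p(L^{(n)})^{1/n}\ge\sup_{t>0}\|e^{-tL}\|_{p\to p}>1 .
\]
On the cube the limit exists and equals this supremum.
\end{enumerate}
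One always has $p_*>2$, and $p_*=\infty$ if and only if $L$ is a graph Laplacian. Every number in $(2,\infty)$ is the critical exponent of some $L_A$, in a suitable dimension $d$.
\end{theorem}

So, among these operators, a dimension-free bound on the whole range $2\le p<\infty$ characterizes graph Laplacians. For example, the standard fourth order accurate discretization of $-d^2/dx^2$ is $\Delta+\frac1{12}\Delta^2$ on $\Z$, and it has $6<p_*<80$ (Section~\ref{sec:fourth}). The Riesz vector of the corresponding Laplacian on $\Z^n$ is bounded on $L^6$ uniformly in $n$, but its norm on $L^{80}$ grows exponentially.

The lower bounds occupy Sections~\ref{sec:example} and~\ref{sec:critical} and use no Bellman function. They combine three classical tools: the quotient of the cube by a Hamming code, a bent function \cite{Ro76}, and tensor powers. The upper bounds follow the scheme of \cite{DV06,DIPV26}, with a variant of the Nazarov--Treil function \cite{NT96}. Since $\nu$ may change sign, we cannot use convexity edge by edge as in \cite{DIPV26}, and we compare quadratic forms instead. The link between $L^p$ contractivity and bilinear imbeddings is due to Carbonaro--Dragi\v cevi\'c \cite{CD20}, who studied differential operators with complex coefficients. Here all coefficients are real, and contractivity fails because the space is discrete.

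\section{Preliminary results}

\subsection{Weak representation and transference}

The symbol of an elliptic operator $L$ is a trigonometric polynomial which is positive away from the origin. Therefore $L^{\pm1/2}$ and $P_t=e^{-t\sqrt L}$ preserve $\cS$. For $f\in\cS$ the map $t\mapsto P_tf$ is smooth and bounded on $[0,\infty)$ with values in every $L^s$, and $\partial_t^2P_tf=LP_tf$. By Plancherel's theorem, for $f,g\in\cS$,
\begin{gather}
\ip{L^{-1/2}f}{g}=-4\int_0^\infty\ip{P_tf}{\partial_tP_tg}\,t\,dt,\qquad
\ip{L^{-1}f}{g}=4\int_0^\infty\ip{P_tf}{P_tg}\,t\,dt,\label{eq:weak}\\
L^{-1/2}f=\frac1{\sqrt\pi}\int_0^\infty t^{-1/2}e^{-tL}f\,dt.\label{eq:heat}
\end{gather}
The $L^p$ norm of a function in $\cS$ can be computed, up to a factor $2$, by testing against $g\in\cS$.

We need a case of de Leeuw's restriction principle \cite{dL65}.

\begin{lemma}[Transference]\label{lem:transfer}
Let $1<p<\infty$. Let $X$ be a real convolution operator on $\Z^n$, possibly vector valued, whose symbol is smooth away from the origin. Its $L^p$ norm on $\cS(\Z^n)$ is at least the norm on $\cS((\Z/2\Z)^n)$ of the operator obtained by restricting the symbol to $\{0,\pi\}^n$. If the symbol is smooth everywhere, the mean zero condition may be dropped.
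\end{lemma}

\begin{proof}
Regard a function $F$ on the cube as a periodic function on $\Z^n$. Take a real Schwartz function $\psi\ne0$ with $\widehat\psi$ compactly supported, and put $F_\lambda=\psi(\cdot/\lambda)F$. The spectrum of $F_\lambda$ lies within $O(1/\lambda)$ of the frequencies of $F$, where the symbol is smooth. Hence $XF_\lambda=\psi(\cdot/\lambda)XF+O(\lambda^{n/p-1})$ in $L^p$. Divide by $\lambda^{n/p}$ and let $\lambda\to\infty$.
\end{proof}

\subsection{Powers of vectors}

For a vector $a$ and $\re\alpha>0$ put $a\pw\alpha=|a|^{\alpha-1}a$, with $0\pw\alpha=0$. If $\mu=\max(|a|,|a'|)>0$, then
\begin{align}
|a\pw\alpha-a'{}\pw\alpha|&\le C_\alpha\,\mu^{\re\alpha-1}|a-a'|,\label{eq:pow-up}\\
(a-a')\cdot(a\pw\alpha-a'{}\pw\alpha)&\ge c_\alpha\,\mu^{\alpha-1}|a-a'|^2\qquad(\alpha>0).\label{eq:pow-low}
\end{align}
The constants do not depend on the dimension, and $C_\alpha$ is locally bounded. Indeed, \eqref{eq:pow-up} is trivial if $|a-a'|\ge\mu/2$, and otherwise follows from the mean value theorem. For \eqref{eq:pow-low}, note that the derivative of $a\mapsto a\pw\alpha$ is at least $\min(1,\alpha)|a|^{\alpha-1}I$, and integrate over the quarter of the segment next to its longer endpoint. In particular, for real $\alpha>0$ the two sides of \eqref{eq:pow-up} are comparable.

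\subsection{Contractivity and strict dissipativity}

For an elliptic $L$ write
\[
\cE(f,g)=\ip{Lf}{g}=\frac12\sum_{x,h}\nu(h)\,(T_hf-f)\cdot(T_hg-g),\qquad \cE(f)=\cE(f,f).
\]
We extend $\cE$ bilinearly to complex functions. Let $M=M(L)$ be the least constant such that, for all real $F\in L^2$,
\begin{equation}\label{eq:M}
\ip{\Delta F}{F}+\frac12\sum_h|\nu(h)|\,\|T_hF-F\|_2^2\le M\,\cE(F).
\end{equation}
It is finite by ellipticity, since each $T_h-I$ is a finite sum of translates of the operators $\pm\partial_j$. Fubini's theorem gives
\begin{equation}\label{eq:tensor}
M(L^{(n)})\le M(L),\qquad p_*(L^{(n)})\ge p_*(L).
\end{equation}
Also $M(\Delta)=2$ and $p_*(\Delta)=\infty$.

Differentiating $\|e^{-tL}f\|_s^s$ shows that $e^{-tL}$ is contractive on $L^s$, $1<s<\infty$, if and only if $\cE(f,f\pw{s-1})\ge0$ for all $f$. By duality, interpolation and continuity, this holds whenever $|\frac1s-\frac12|\le\frac12-\frac1{p_*}$. By the Marcinkiewicz--Zygmund theorem, contractivity passes to Hilbert valued functions.

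\begin{lemma}[Strict dissipativity]\label{lem:diss}
Let $L$ be elliptic and $2\le p<\infty$. Consider the inequality
\begin{equation}\label{eq:strict}
\cE(f,f\pw{s-1})\ge\kappa\,\cE(f\pw{s/2}),\qquad f\in L^s.
\end{equation}
\begin{enumerate}[label=(\alph*)]
\item If $p<p_*$, it holds for vector valued $f$ and $s\in\{p,q\}$, with $\kappa=\kappa(p,p_*)>0$.
\item If it holds for scalar $f$ with $s=p$ and some $\kappa>0$, then $p<p_*$. In particular $p_*>2$.
\end{enumerate}
\end{lemma}

\begin{proof}
By density it suffices to consider finitely supported functions. For such a real $F$ put
\[
\varphi_F(z)=\cE\big(F\pw{2z},F\pw{2-2z}\big),\qquad 0<\re z<1.
\]
This function is holomorphic, $\varphi_F(\frac12)=\cE(F)$, and $\varphi_F(\frac1s)=\cE(f,f\pw{s-1})$ when $F=f\pw{s/2}$.

(a) Let $\rho=\frac12-\frac1{p_*}$ and $|z-\frac12|<\rho$. Put $\sigma=1/\re z$ and $u=F\pw{2z}$. Then $F\pw{2-2z}=|u|^{\sigma-2}\bar u$, so contractivity on Hilbert valued $L^\sigma$ gives $\re\varphi_F(z)\ge0$. Harnack's inequality in the disc $|z-\frac12|<\rho$ yields \eqref{eq:strict} with
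\[
\kappa=\frac{\rho-|\frac1s-\frac12|}{\rho+|\frac1s-\frac12|}.
\]

(b) By \eqref{eq:pow-up} and \eqref{eq:M}, $|\varphi_F(z)|\le CM\cE(F)$ on compact subsets of the strip, with $C$ independent of $F$. Cauchy's estimate gives the same bound for $\varphi_F'$. Since $\varphi_F(1/p)\ge\kappa\cE(F)$, there is $p_1>p$ with $\varphi_F(1/p_1)\ge0$ for all $F$. Thus $p_*\ge p_1$. For $p=2$ the hypothesis holds with $\kappa=1$.
\end{proof}

\section{Bellman function}

Fix $2<p<\infty$. For a pair of vectors $v=(a,b)$ put
\[
Z=\big(a\pw{p/2},b\pw{q/2}\big),\qquad N=|Z|=(|a|^p+|b|^q)^{1/2},\qquad W=N^{1-2/p},\qquad \Phi=Wa .
\]
Then $|a|\le N^{2/p}$, $|\Phi|\le N$ and $|b|^{1-q/2}\le W$. The Bellman function is
\[
Q=N^2+\eta\gamma,\qquad \gamma=|\Phi|^2=|a|^2(|a|^p+|b|^q)^{1-2/p},
\]
where $0<\eta\le1$ will be small. Thus $0\le Q\le2(|a|^p+|b|^q)$. Put $\theta=|\Phi|^2/N^2\in[0,1]$, with $\theta(0)=0$. The function $\gamma$ is $C^1$, with gradient
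\begin{equation}\label{eq:grad}
D\gamma=\big(2W^2a+(p-2)\theta\,a\pw{p-1},\ (2-q)\theta\,b\pw{q-1}\big).
\end{equation}
For two points $v,v'$ and a function $X$, write $\delta X=X(v')-X(v)$. Terms containing a negative power of $0$ are omitted.

\begin{lemma}[Two-point inequalities]\label{lem:two}
For all $v,v'$,
\begin{align}
\big|\delta v\cdot\delta(D\gamma)-2|\delta\Phi|^2\big|&\le C_p|\delta Z|\big(|\delta Z|+|\delta\Phi|\big),\label{eq:two-a}\\
|b|^{2-q}|\delta a|^2+(|b|+|b'|)^{q-2}|\delta b|^2&\le C_p\big(|\delta Z|^2+|\delta\Phi|^2\big).\label{eq:two-b}
\end{align}
\end{lemma}

\begin{proof}
Let $\bar N=\max(N,N')$, which we may assume positive. If $N\ge N'$, then $N^{2/p}(W-W')\le N-N'$. By symmetry,
\begin{equation}\label{eq:W}
\max(|a|,|a'|)\,|\delta W|\le|\delta N|\le|\delta Z|.
\end{equation}
Since $W\delta a=\delta\Phi-a'\delta W$, we get $W|\delta a|\le|\delta\Phi|+|\delta Z|$. This bounds the first term of \eqref{eq:two-b}. The second is bounded by \eqref{eq:pow-low} with $\alpha=q/2$.

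For \eqref{eq:two-a} we treat the three terms of \eqref{eq:grad}. The first satisfies the identity
\[
\delta a\cdot\delta(W^2a)=|\delta\Phi|^2-(a\cdot a')(\delta W)^2,
\]
and the last product is at most $|\delta Z|^2$ in modulus by \eqref{eq:W}. Next, $|\Phi|\le N$ implies
\[
|\delta\theta|\le2\big(|\delta\Phi|+|\delta N|\big)/\bar N .
\]
With $\mu=\max(|a|,|a'|)$, inequalities \eqref{eq:pow-up} and \eqref{eq:pow-low} give
\[
|\delta a|\,\big|\delta(\theta a\pw{p-1})\big|
\le|\delta a|\,\big|\delta(a\pw{p-1})\big|+|\delta a|\,\mu^{p-1}|\delta\theta|
\le C_p|\delta Z|^2+C_p\,\mu^{p/2}|\delta Z|\,|\delta\theta| .
\]
As $\mu^{p/2}\le\bar N$, this has the required bound. The term in $b$ is estimated in the same way, with $q$ in place of $p$.
\end{proof}

\begin{corollary}\label{cor:convex}
If $\eta$ is small enough in terms of $p$, then
\[
Q(v')-Q(v)-DQ(v)\cdot\delta v\ \ge\ c_p\,\eta\,\big(|b|^{2-q}|\delta a|^2+(|b|+|b'|)^{q-2}|\delta b|^2\big).
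\]
\end{corollary}

\begin{proof}
By \eqref{eq:pow-up} and \eqref{eq:pow-low}, $\delta v\cdot\delta(D(N^2))\ge c_p|\delta Z|^2$. With \eqref{eq:two-a} this gives, for small $\eta$,
\[
\delta v\cdot\delta(DQ)\ge\eta\big(|\delta Z|^2+|\delta\Phi|^2\big).
\]
Apply this and \eqref{eq:two-b} to the points $v$ and $v+\tau\,\delta v$, and integrate over $0<\tau<1$ against $d\tau/\tau$.
\end{proof}

\section{Bellman energy and bilinear estimates}

\subsection{Dissipation without positivity}

\begin{proposition}\label{prop:energy}
Let $L$ be elliptic and $2<p<p_*$. Let $f,g$ be vector valued with components in $\cS$, and put $u=P_tf$, $w=P_tg$, where $P_t=e^{-t\sqrt L}$. Then
\begin{align}
\int_0^\infty\sum_x|w|^{2-q}\big(|\nabla u|^2+|\partial_tu|^2\big)\,t\,dt&\le C\|f\|_p^2\|g\|_q^{2-q},\label{eq:I}\\
\int_0^\infty\sum_x\Big(|w|^{q-2}|\partial_tw|^2+\sum_j(|w|+|T_jw|)^{q-2}|\partial_jw|^2\Big)\,t\,dt&\le C\|g\|_q^q,\label{eq:II}
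\end{align}
where $C$ depends only on $p$, a lower bound for $p_*$ exceeding $p$, and an upper bound for $M$.
\end{proposition}

\begin{proof}
By homogeneity assume $\|f\|_p=\|g\|_q=1$. Put $v=(u,w)$, and regard $Z$ and $\Phi$ as functions on $\Omega$ for each $t$. We compute
\[
\ip{Lv}{DQ(v)}=p\,\cE(u,u\pw{p-1})+q\,\cE(w,w\pw{q-1})+\eta\,\cE(v,D\gamma(v)).
\]
The first two terms add up to at least $\kappa\cE(Z)$, by Lemma~\ref{lem:diss}(a). In the third, apply \eqref{eq:two-a} to each pair $v(x),v(x+h)$. The main terms, summed with the signed weights $\nu(h)/2$, give exactly $2\cE(\Phi)$. The errors are summed with the weights $|\nu(h)|/2$ and estimated by Cauchy--Schwarz and \eqref{eq:M}. Therefore
\begin{align*}
\ip{Lv}{DQ(v)}&\ge\kappa\cE(Z)+2\eta\cE(\Phi)-C_p\eta M\,\cE(Z)^{1/2}\big(\cE(Z)^{1/2}+\cE(\Phi)^{1/2}\big)\\
&\ge\eta\big(\cE(Z)+\cE(\Phi)\big),
\end{align*}
once $\eta$ is small in terms of $p,\kappa,M$. Fix such an $\eta$ for which Corollary~\ref{cor:convex} also holds. Now use \eqref{eq:M} again, and apply \eqref{eq:two-b} to every edge of $\Omega$ in both orientations. This gives
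\begin{equation}\label{eq:space}
\ip{Lv}{DQ(v)}\ge c\sum_x\Big(|w|^{2-q}|\nabla u|^2+\sum_j(|w|+|T_jw|)^{q-2}|\partial_jw|^2\Big).
\end{equation}

Let $\mathcal B(t)=\sum_xQ(v(x,t))$. Apply Corollary~\ref{cor:convex} to the pairs $v(x,t),v(x,t\pm s)$, add, sum in $x$, and divide by $s^2$. The linear terms converge to $\ip{\partial_t^2v}{DQ(v)}=\ip{Lv}{DQ(v)}$ locally uniformly in $t$. By Fatou's lemma, in the sense of distributions,
\[
\mathcal B''\ge\ip{Lv}{DQ(v)}+c\sum_x\big(|w|^{2-q}|\partial_tu|^2+|w|^{q-2}|\partial_tw|^2\big).
\]
Thus $\mathcal B$ is convex. It is also continuous, nonnegative and bounded on $[0,\infty)$, hence nonincreasing. Consequently $\int_0^\infty t\,\mathcal B''(dt)\le\mathcal B(0)\le4$. Together with \eqref{eq:space}, this proves both estimates.
\end{proof}

\subsection{The Riesz vector and its adjoint}

\begin{corollary}\label{cor:riesz}
Under the hypotheses of Proposition~\ref{prop:energy}, and with the same dependence of the constant, $\|\nabla L^{-1/2}f\|_p\le C\|f\|_p$.
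\end{corollary}

\begin{proof}
By \eqref{eq:weak}, $\ip{\nabla L^{-1/2}f}{g}=-4\int_0^\infty\ip{\nabla u}{\partial_tw}\,t\,dt$. For each $x$ we have $\partial_tw=0$ at almost every $t$ where $w=0$. So we may apply Cauchy--Schwarz with the weight $|w|^{2-q}$, and then \eqref{eq:I} and \eqref{eq:II}.
\end{proof}

The next estimate is in essence due to Lust-Piquard \cite{LP98,LP04}. We include a proof because we need it for vector valued functions.

\begin{corollary}\label{cor:adjoint}
If $2<p<\infty$ and $\omega_1,\dots,\omega_n$ are vector valued with components in $\cS$, then
\[
\Big\|\sum_jR_j^*\omega_j\Big\|_p\le C_p\big(\|(\omega_j)_j\|_p+\|(T_j^{-1}\omega_j)_j\|_p\big).
\]
\end{corollary}

\begin{proof}
Take $L=\Delta$. By \eqref{eq:weak}, the pairing with $g$ equals $-4\int_0^\infty\sum_j\ip{\partial_jw}{\partial_tP_t\omega_j}\,t\,dt$. Apply Cauchy--Schwarz with the weights $(|w|+|T_jw|)^{2-q}$. One factor is bounded by \eqref{eq:II}. For the other,
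\[
\sum_x(|w|+|T_jw|)^{2-q}|\partial_tP_t\omega_j|^2\le\sum_x|w|^{2-q}\big(|\partial_tP_t\omega_j|^2+|\partial_tP_tT_j^{-1}\omega_j|^2\big).
\]
Sum in $j$ and use \eqref{eq:I} with $f=(\omega_j)_j$ and with $f=(T_j^{-1}\omega_j)_j$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper} and of the upper bounds in Theorem \ref{thm:mixed}}

The translations in Corollary~\ref{cor:adjoint} are the reason a Schatten norm appears.

\begin{lemma}\label{lem:shift}
Let $2<p<\infty$, let $\mathbf B$ be a square matrix, and let $(\tau_i)$ be translations of $\Omega$. Every vector valued $\omega$ satisfies
\[
\big\|\big(\tau_i(\mathbf B\omega)_i\big)_i\big\|_p\le\|\mathbf B\|_{S_r}\|\omega\|_p .
\]
\end{lemma}

\begin{proof}
On $L^2$ the translations do not affect the norm, so the bound is $\|\mathbf B\|$. On $L^\infty$, estimating each coordinate by the length of the corresponding row gives the bound $\|\mathbf B\|_{S_2}$. Write $\mathbf B=V|\mathbf B|$ and apply Stein's interpolation theorem to the family $V|\mathbf B|^{rz/2}$, $0\le\re z\le1$, at $z=2/r$.
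\end{proof}

Let $B$ be real symmetric with eigenvalues $\lambda_1,\dots,\lambda_n$. For $J=(j_1,\dots,j_k)$ write $R_J=R_{j_1}\cdots R_{j_k}$, and put $\omega=(R_Jf)_J$. Iterating Corollary~\ref{cor:riesz} gives $\|\omega\|_p\le C_p^k\|f\|_p$. The tensor $\omega(x)$ is symmetric, because the $R_j$ commute. Hence
\[
R_B^kf=\sum_JR_J^*(\mathbf B_k\omega)_J,
\]
where $\mathbf B_k$ is $B^{\otimes k}$ composed with the orthogonal projection onto symmetric tensors. Apply Corollary~\ref{cor:adjoint} in each of the $k$ indices in turn:
\[
\|R_B^kf\|_p\le C_p^k\sum_{S\subset\{1,\dots,k\}}\Big\|\Big(\Big(\prod_{l\in S}T_{j_l}^{-1}\Big)(\mathbf B_k\omega)_J\Big)_J\Big\|_p .
\]
By Lemma~\ref{lem:shift} there is $C_0=C_0(p)\ge1$ such that
\begin{equation}\label{eq:powers}
\|R_B^k\|_{p\to p}\le C_0^k\,\|\mathbf B_k\|_{S_r}.
\end{equation}
The case $k=1$ is the upper bound in Theorem~\ref{thm:mixed}(i).

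\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $B=A-I$ and $s=(2C_0)^r$, and define $\eps_p$ by $s\,\eps_p^r=\frac12$. On symmetric tensors, the eigenvalues of $\mathbf B_k$ are the monomials of degree $k$ in the $\lambda_i$. Therefore
\[
\sum_{k\ge0}s^k\|\mathbf B_k\|_{S_r}^r=\prod_i\big(1-s|\lambda_i|^r\big)^{-1}\le\exp\big(2s\|B\|_{S_r}^r\big).
\]
Since $r>2$, \eqref{eq:powers} gives $\|R_B^k\|_{p\to p}\le2^{-k}\exp(s\|B\|_{S_r}^r)$. Finally $L_A=\Delta(I+R_B)$, so
\[
\nabla L_A^{-1/2}=\nabla\Delta^{-1/2}\sum_{k\ge0}\binom{-1/2}{k}R_B^k .
\]
The coefficients have modulus at most $1$. Hence $K_p(L_A)\le2K_p(\Delta)\exp(s\|B\|_{S_r}^r)$.
\end{proof}

For the upper bound in Theorem~\ref{thm:mixed}(ii), put $\tilde g=(g,T_1g,T_1^{-1}g,\dots,T_ng,T_n^{-1}g)$ and $\tilde w=P_t\tilde g$. Then $\|\tilde g\|_q\le(2n+1)^{1/q}\|g\|_q$, and
\[
|\nabla w|^2\le(2|\tilde w|)^{2-q}\sum_{j,\pm}\big(|w|+|T_j^{\pm1}w|\big)^{q-2}\,|T_j^{\pm1}w-w|^2 .
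\]
Use Cauchy--Schwarz, \eqref{eq:I} for the pair $f,\tilde g$, and \eqref{eq:II} for $g$. The integral in Theorem~\ref{thm:mixed}(ii) is then at most
\[
C_p\|f\|_p\|\tilde g\|_q^{1-q/2}\|g\|_q^{q/2}\le C_p\,n^{1/r}\|f\|_p\|g\|_q .
\]

\section{The example}\label{sec:example}

By Lemma~\ref{lem:transfer} it suffices to work on the cube. We first show that, modulo a Hamming code, the mixed differences reproduce a Hadamard matrix while $\Delta$ acts as a scalar on functions of mean zero. We then take tensor powers.

\subsection{One block}

Let $H=\mathbb F_2^k\times\mathbb F_2^k$ with $k\ge1$, and let $d=|H|=4^k$. Define
\[
\zeta(y',y'')=d^{-1/2}(-1)^{y'\cdot y''},\qquad\text{so that}\qquad\|\zeta\|_p=d^{-1/r}.
\]
Let $U$ be convolution with $\zeta$ on $H$. Its eigenvalue on the character indexed by $(\xi',\xi'')$ is $(-1)^{\xi'\cdot\xi''}$. Hence $U$ is symmetric, $U^2=I$ and $U1=1$. Let $\E$ be the projection onto constants, and put
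\[
\Pi=I-\E,\qquad B_0=U\Pi .
\]
Then $B_0$ is a real symmetric $d\times d$ matrix with $B_01=0$, $B_0^2=\Pi$ and $\|B_0\|=1$. Moreover,
\begin{equation}\label{eq:zeta}
\E\zeta=\frac1d,\qquad B_0\zeta=\mathbf 1_{\{0\}}-\frac1d .
\end{equation}

Index the coordinates of $(\Z/2\Z)^d$ by $y\in H$, and define the surjective homomorphism
\[
\sigma:(\Z/2\Z)^d\to H,\qquad\sigma(x)=\sum_{y\in H}x_y\,y .
\]
Its fibres have equal size, so ratios of $L^p$ norms of functions of $\sigma$ can be computed on $H$.

\begin{lemma}\label{lem:code}
For every $f:H\to\R$,
\[
\Delta(f\circ\sigma)=2d\,(\Pi f)\circ\sigma,\qquad
\sum_{y,z\in H}(B_0)_{yz}\,\partial_y^*\partial_z(f\circ\sigma)=d\,(B_0f)\circ\sigma .
\]
\end{lemma}

\begin{proof}
If $\chi$ is a character of $H$, then $\partial_y(\chi\circ\sigma)=(\chi(y)-1)\,\chi\circ\sigma$. So $\chi\circ\sigma$ is an eigenfunction of both operators. The first eigenvalue is $\|\chi-1\|_2^2$, which equals $2d$ unless $\chi=1$. The second is $\ip{B_0(\chi-1)}{\chi-1}=\ip{B_0\chi}{\chi}$, which is $d$ times the eigenvalue of $B_0$ on $\chi$.
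\end{proof}

Put $A_0=I-\eps B_0$. On functions of $\sigma$, the operator $L_{A_0}$ acts as $2d(\Pi-\frac\eps2B_0)$. With $s=2dt$, the semigroup $e^{-tL_{A_0}}$ therefore acts as
\[
\E+e^{-s}\Big(\cosh\frac{\eps s}2\;\Pi+\sinh\frac{\eps s}2\;B_0\Big).
\]
Apply this to $\zeta$ and evaluate at $0$. By \eqref{eq:zeta} the result is
\begin{equation}\label{eq:phi}
\phi(s)=\frac1d+e^{-s}\Big(\Big(\frac1{\sqrt d}-\frac1d\Big)\cosh\frac{\eps s}2+\Big(1-\frac1d\Big)\sinh\frac{\eps s}2\Big).
\end{equation}
All terms are nonnegative, and $\phi(s)\ge\frac38\eps se^{-s}\ge\eps/10$ for $1\le s\le2$. Choose $d$ to be the power of $4$ satisfying
\begin{equation}\label{eq:d}
(30/\eps)^r\le d<4\,(30/\eps)^r .
\end{equation}
Then
\begin{equation}\label{eq:gain}
\phi(s)\ge3\|\zeta\|_p\qquad(1\le s\le2).
\end{equation}
In particular, $e^{-tL_{A_0}}$ is not contractive on $L^p$.

\subsection{Proof of Theorem \ref{thm:main}}

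Let $d$ be as in \eqref{eq:d}. If $n<d$, the exponent in the theorem is less than $1$. In that case take $A=I$; a nonconstant character gives $K_p(\Delta)\ge\sqrt2$.

Suppose $n\ge d$, and put $m=\lfloor n/d\rfloor-1$. Let $A$ be block diagonal, with $m$ blocks equal to $A_0$ and the identity on the remaining $n-md\in[d,2d)$ coordinates. Then $\|A-I\|\le\eps$. Let $\psi$ be the product of the signs $(-1)^{x_j}$ over $d$ of those remaining coordinates, and put
\[
F=\psi\otimes(\zeta\circ\sigma)^{\otimes m}.
\]
This function has mean zero, and $\Delta\psi=4d\,\psi$. By \eqref{eq:heat}, $L_A^{-1/2}F=\psi\otimes(G\circ\sigma^{\times m})$ for a function $G$ on $H^m$ with
\[
G(0)=\frac1{\sqrt\pi}\int_0^\infty t^{-1/2}e^{-4dt}\phi(2dt)^m\,dt
=\frac1{\sqrt{2\pi d}}\int_0^\infty s^{-1/2}e^{-2s}\phi(s)^m\,ds .
\]
The $2d$ components of $\nabla$ that act on the variables of $\psi$ give $|\nabla L_A^{-1/2}F|\ge\sqrt{8d}\,|L_A^{-1/2}F|$. Since $\|G\|_p\ge G(0)$ and $\phi\ge0$, inequality \eqref{eq:gain} yields
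\[
K_p(L_A)\ge\sqrt{8d}\;\frac{G(0)}{\|\zeta\|_p^m}\ge\frac2{\sqrt\pi}\,3^m\int_1^2s^{-1/2}e^{-2s}\,ds\ge c\,e^{n/d}.
\]
The upper bound for $d$ in \eqref{eq:d} completes the proof. \qed

\begin{remark}[Centered differences]\label{rem:centered}
On $\Z^n$ put $\tilde\partial_j=(T_j-T_j^{-1})/2$ and
\[
\tilde L_A=\Delta+\sum_{i,j}(A-I)_{ij}\,\tilde\partial_i^*\tilde\partial_j .
\]
Theorem~\ref{thm:main} holds for $\tilde L_A$ with the same matrices. For $n\ge d$, apply the proof of Lemma~\ref{lem:transfer} to the periodic function $\mathrm i^{x_1+\dots+x_n}(\zeta\circ\sigma)^{\otimes m}$; using a complex function costs at most a factor $2$. Its frequencies lie in $\{\pm\pi/2\}^n$. There $\partial_j^*\partial_j$ has symbol $2$, and on the mode corresponding to $\chi$ the operator $\tilde\partial_y$ has symbol $\mathrm i\chi(y)$. So each block acts as $2d(I-\frac\eps2B_0)$, and the only change in \eqref{eq:phi} is that the first term becomes $e^{-s}/d$. The remaining coordinates contribute an eigenvalue at most $4d$, and a gradient of length at least $2\sqrt d$ times the modulus of the function. The rest of the proof is unchanged.
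\end{remark}

\subsection{Lower bounds in Theorem \ref{thm:mixed}}

For $n<4$ take $B=I$. Otherwise choose a power $d$ of $4$ with $d\le n<4d$, and let $B$ be $B_0$ extended by zero. By Lemma~\ref{lem:code}, $R_B$ acts on mean zero functions of $\sigma$ as $\frac12B_0$. By \eqref{eq:zeta},
\[
\|\Pi\zeta\|_p\le2d^{-1/r},\qquad\|B_0\Pi\zeta\|_p\ge1-\frac1d\ge\frac34 .
\]
Hence $\|R_B\|_{p\to p}\ge\frac3{16}d^{1/r}\ge\frac3{32}n^{1/r}$, which completes (i). By \eqref{eq:weak},
\[
\ip{R_Bf}{g}=4\int_0^\infty\sum_{i,j}b_{ij}\ip{\partial_jP_tf}{\partial_iP_tg}\,t\,dt .
\]
Thus $\|R_B\|_{p\to p}\le8\|B\|\,\Gamma$, which completes (ii). \qed

\section{The critical exponent}\label{sec:critical}

We now prove Theorem~\ref{thm:range}. Part (i) follows from Corollary~\ref{cor:riesz} and \eqref{eq:tensor} when $p>2$, and from \eqref{eq:M} when $p=2$. The inequality $p_*>2$ is part of Lemma~\ref{lem:diss}.

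\subsection{Failure at the critical exponent}

Let $p=p_*<\infty$, and suppose that $K_p(L^{(n)})\le K$ for infinitely many $n$. The semigroup of $L^{(n)}$ is contractive on $L^p$. From the formula
\[
(L^{(n)})^{1/2}F=\frac1{2\sqrt\pi}\int_0^\infty t^{-3/2}\big(F-e^{-tL^{(n)}}F\big)\,dt
\]
we obtain $\|(L^{(n)})^{1/2}F\|_p^2\le4\|F\|_p\|L^{(n)}F\|_p$. For those $n$ it follows that
\begin{equation}\label{eq:mult}
\|\nabla F\|_p^2\le4K^2\|F\|_p\|L^{(n)}F\|_p\qquad\text{for all }F\in L^p.
\end{equation}
Here we use the density of $\cS$ on the lattice, and on the cube the fact that $\nabla$ and $(L^{(n)})^{1/2}$ annihilate constants.

Take $F=f^{\otimes n}$, where $f$ vanishes nowhere on $\G^d$ and $\|f\|_p=1$. Let $X_1,\dots,X_n$ be independent with law $|f|^p$. Jensen's inequality gives
\[
\|\nabla F\|_p^2=\Big\|\sum_j\frac{|\nabla f|^2}{f^2}(X_j)\Big\|_{p/2}\ge n\sum_x|f|^{p-2}|\nabla f|^2 .
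\]
The variables $(Lf/f)(X_j)$ lie in $L^p$ and have mean $\cE(f,f\pw{p-1})\ge0$. By the law of large numbers in $L^p$,
\[
\frac1n\|L^{(n)}F\|_p=\Big\|\frac1n\sum_j\frac{Lf}{f}(X_j)\Big\|_p\longrightarrow\cE(f,f\pw{p-1}).
\]
So \eqref{eq:mult} implies
\[
4K^2\,\cE(f,f\pw{p-1})\ge\sum_x|f|^{p-2}|\nabla f|^2=\sum_{x,j}\big(|f|^{p-2}+|T_jf|^{p-2}\big)|\partial_jf|^2 .
\]
By \eqref{eq:pow-up}, the last sum is at least $c\ip{\Delta f\pw{p/2}}{f\pw{p/2}}\ge c'\cE(f\pw{p/2})$. By density, \eqref{eq:strict} holds for all $f\in L^p$ with $s=p$. Lemma~\ref{lem:diss}(b) now gives $p<p_*$, a contradiction. This proves (ii).

\subsection{Exponential growth above the critical exponent}

Let $p>p_*$, so that $\rho_p=\sup_t\|e^{-tL}\|_{p\to p}>1$, and fix $1<\rho<\rho_p$. There are finitely supported $f,g$ with $\|f\|_p=\|g\|_q=1$ such that $\ip{e^{-tL}f}{g}\ge\rho$ on some interval of times. Fix $f_0\in\cS(\G^d)$ with $\partial_1f_0\ne0$. Let $k$ be the largest even integer less than $n$, and put $F_0=f_0^{\otimes(n-k)}$, a product of one or two factors. By \eqref{eq:heat},
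\begin{multline*}
\big\langle\partial_1(L^{(n)})^{-1/2}(F_0\otimes f^{\otimes k}),\ \partial_1F_0\otimes g^{\otimes k}\big\rangle\\
=\frac1{\sqrt\pi}\int_0^\infty t^{-1/2}\,\big\|e^{-tL^{(n-k)}/2}\partial_1F_0\big\|_2^2\;\ip{e^{-tL}f}{g}^k\,dt .
\end{multline*}
The integrand is nonnegative because $k$ is even. Hence the integral is at least $c\rho^k$, with $c>0$ independent of $n$. Both test functions have bounded norms, and the lower bound in (iii) follows. Note that it holds for a single component of the Riesz vector.

On the cube, let $\E$ be the mean on $\G^d$. Then $\|e^{-tL}(I-\E)\|_{p\to p}\le Ce^{-ct}$, so $\rho_p<\infty$. The decomposition
\[
I-\E^{\otimes n}=\sum_{j=1}^n\E^{\otimes(j-1)}\otimes(I-\E)\otimes I^{\otimes(n-j)}
\]
shows that $e^{-tL^{(n)}}$ has norm at most $Cn\rho_p^{n}e^{-ct}$ on $\cS$. Since $\|\nabla\|_{p\to p}\le C\sqrt n$, formula \eqref{eq:heat} gives $K_p(L^{(n)})\le Cn^{3/2}\rho_p^n$. This completes (iii).

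\subsection{The possible values of \texorpdfstring{$p_*$}{p*}}

If $\nu\ge0$, then $e^{-tL}$ is Markov and $p_*=\infty$. Conversely, suppose $p_*=\infty$. The kernel $k_t$ of $e^{-tL}$ satisfies $\|k_t\|_s\le1$ for all $s>1$, hence $\|k_t\|_1\le1$. As $\sum_xk_t(x)=1$, we get $k_t\ge0$, and so $\nu(h)=\lim_{t\to0}k_t(h)/t\ge0$.

Now fix $2<p<\infty$, and take $d$ and $A_0$ from Section~\ref{sec:example} with $\eps=\frac12$. Put $L_\tau=(1-\tau)\Delta+\tau L_{A_0}$ for $0\le\tau\le1$; each of these operators has the form $L_A$. The set of $\tau$ for which $L_\tau$ generates a contraction semigroup on $L^p$ is closed and contains $0$. It does not contain $1$, by \eqref{eq:gain} and Lemma~\ref{lem:transfer}. Let $\tau_0<1$ be its largest element, so that $p_*(L_{\tau_0})\ge p$.

If this inequality were strict, Lemma~\ref{lem:diss}(a) would give $\ip{L_{\tau_0}f}{f\pw{p-1}}\ge c\ip{\Delta F}{F}$, where $F=f\pw{p/2}$. By \eqref{eq:pow-up},
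\[
\big|\ip{(L_\tau-L_{\tau_0})f}{f\pw{p-1}}\big|\le C|\tau-\tau_0|\ip{\Delta F}{F}.
\]
Contractivity would then persist for some $\tau>\tau_0$, which is impossible. Hence $p_*(L_{\tau_0})=p$, and Theorem~\ref{thm:range} is proved. \qed

\subsection{The fourth order Laplacian}\label{sec:fourth}

For $L=\Delta+\frac1{12}\Delta^2$ on $\Z$ we have $\nu(\pm1)=\frac43$ and $\nu(\pm2)=-\frac1{12}$. With $\Psi(a,b)=(a-b)(a\pw{p-1}-b\pw{p-1})$,
\[
\cE(f,f\pw{p-1})=\frac43\sum_x\Psi\big(f(x),f(x+1)\big)-\frac1{12}\sum_x\Psi\big(f(x),f(x+2)\big).
\]
For real $a,b$ one has
\[
\frac{4(p-1)}{p^2}\big(a\pw{p/2}-b\pw{p/2}\big)^2\le\Psi(a,b)\le2\big(a\pw{p/2}-b\pw{p/2}\big)^2 .
\]
The left inequality is Cauchy--Schwarz for $\int_b^a|s|^{p/2-1}ds$. The right one follows by expanding, separately for equal and opposite signs. Take $p=6$ and $F=f\pw{3}$, and use $\|T_1^2F-F\|_2\le2\|\partial_1F\|_2$. We get
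\[
\cE(f,f\pw5)\ge\Big(\frac{20}{27}-\frac23\Big)\|\partial_1F\|_2^2=\frac2{27}\|\partial_1F\|_2^2 .
\]
So $p_*>6$ by Lemma~\ref{lem:diss}(b).

Next let $f$ take the values $z,1,1,z$ at four consecutive points and vanish elsewhere, where $0<z<1$. Then
\[
\cE(f,f\pw{p-1})=\frac16\Big(15\big(z^p+(1-z)(1-z^{p-1})\big)-1\Big).
\]
For $p=80$ and $z=0.95$ we have $z^p<0.0166$, so the right side is negative. Hence $p_*<80$.

\begin{thebibliography}{DIPV26}

\bibitem[CD20]{CD20}
A.~Carbonaro and O.~Dragi\v cevi\'c, Convexity of power functions and bilinear embedding for divergence-form operators with complex coefficients, \emph{J. Eur. Math. Soc.} 22 (2020), 3175--3221.

\bibitem[DE26]{DE26}
F.~D'Emilio, Predictable subordination, sharp martingale inequalities and applications, arXiv:2609.12238.

\bibitem[DIPV26]{DIPV26}
K.~Domelevo, P.~Ivanisvili, S.~Petermichl and A.~Volberg, Dimension-free bounds for Riesz transforms on the Hamming cube via a Bellman function, arXiv:2606.20289.

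\bibitem[dL65]{dL65}
K.~de Leeuw, On $L_p$ multipliers, \emph{Ann. of Math.} 81 (1965), 364--379.

\bibitem[DP14]{DP14}
K.~Domelevo and S.~Petermichl, Sharp $L^p$ estimates for discrete second order Riesz transforms, \emph{Adv. Math.} 262 (2014), 932--952.

\bibitem[DP26]{DP26}
K.~Domelevo and S.~Petermichl, The sharp $L^p$ bound for the imaginary part of the Beurling--Ahlfors operator on the lattice, arXiv:2609.13573.

\bibitem[DV06]{DV06}
O.~Dragi\v cevi\'c and A.~Volberg, Bellman functions and dimensionless estimates of Littlewood--Paley type, \emph{J. Operator Theory} 56 (2006), 167--198.

\bibitem[JMP18]{JMP18}
M.~Junge, T.~Mei and J.~Parcet, Noncommutative Riesz transforms -- dimension free bounds and Fourier multipliers, \emph{J. Eur. Math. Soc.} 20 (2018), 529--595.

\bibitem[LP98]{LP98}
F.~Lust-Piquard, Riesz transforms associated with the number operator on the Walsh system and the fermions, \emph{J. Funct. Anal.} 155 (1998), 263--285.

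\bibitem[LP04]{LP04}
F.~Lust-Piquard, Dimension free estimates for discrete Riesz transforms on products of abelian groups, \emph{Adv. Math.} 185 (2004), 289--327.

\bibitem[NT96]{NT96}
F.~Nazarov and S.~Treil, The hunt for a Bellman function: applications to estimates for singular integral operators and to other classical problems of harmonic analysis, \emph{Algebra i Analiz} 8 (1996), no.~5, 32--162.

\bibitem[Ro76]{Ro76}
O.~S. Rothaus, On ``bent'' functions, \emph{J. Combin. Theory Ser. A} 20 (1976), 300--305.

\bibitem[St83]{St83}
E.~M. Stein, Some results in harmonic analysis in $\R^n$, for $n\to\infty$, \emph{Bull. Amer. Math. Soc.} 9 (1983), 71--73.

\bibitem[STX26]{STX26}
J.~Shao, H.~Tang and Z.~Xu, Optimal dimension-dependent $\ell^p$ and $\ell^{1,\infty}$ estimates of the discrete Riesz transforms, arXiv:2606.19841.

\bibitem[TX26]{TX26}
H.~Tang and Z.~Xu, Optimal dimension-dependent $\ell^p$ and $\ell^{1,\infty}$ estimates of the second-order discrete Riesz transforms, arXiv:2609.09770.

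\end{thebibliography}

\end{document}
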